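# How many samples are needed to tell two principal components apart?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the $i$-th eigenvector of a sample covariance matrix point towards the $j$-th eigenvector of the actual covariance, when the eigenvalues $\lambda_i$ and $\lambda_j$ have relative gap $\gamma$? We prove that, with $m$ samples and for all $i$ up to a fixed fraction of $m$, the expected squared inner product is at most $m^{o(1)}(m\gamma^2)^{-1/3}$. The bound does not involve the dimension, the trace, or any other eigenvalue. It holds whenever quadratic forms of the whitened data concentrate, and in particular for all log-concave distributions. The exponent $1/3$ is optimal already for Normal data, while for general sub-gaussian data no bound of this kind exists.

## 1 Introduction

Principal component analysis matches the eigenvectors $\tilde u_i$ of a sample covariance matrix to the eigenvectors $u_j$ of the actual covariance $C$ by their rank. The inner products $\langle\tilde u_i,u_j\rangle$ with $\lambda_i\ne\lambda_j$ measure how badly this matching can fail. For Normal data in fixed dimension, Anderson [1] showed that their asymptotic variance is $\lambda_i\lambda_j/(m(\lambda_i-\lambda_j)^2)$, where $m$ is the sample size. Only two eigenvalues enter this formula.

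Loukas [18] gave a non-asymptotic counterpart. Under a side condition on the location of the sample eigenvalue $\tilde\lambda_i$, it reads
$$\mathbf P\big(|\langle\tilde u_i,u_j\rangle|\ge t\big)\le\frac{4k_j^2}{m\,t^2(\lambda_i-\lambda_j)^2},$$
where $k_j^2=\lambda_j(\lambda_j+\operatorname{tr}C)$ for Normal data. Here the rest of the spectrum enters twice, through the trace and through the side condition.

We ask what remains true if nothing is known about the rest of the spectrum. The sample eigenvalues may then be far from the actual ones, and $\tilde u_i$ may be nearly orthogonal to $u_i$. Nevertheless, we find that $\tilde u_i$ does not align with a wrong eigenvector. If $\gamma$ is the relative gap between $\lambda_i$ and $\lambda_j$, then at any fixed confidence level
$$m=O(i)+\big(\gamma^{-2}t^{-6}\big)^{1+o(1)}$$
samples guarantee $|\langle\tilde u_i,u_j\rangle|<t$. The dependence on the gap is the same as in dimension two. The price of an arbitrary spectrum is that $t^{-2}$ becomes $t^{-6}$, and this price is unavoidable.

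We know of no earlier bound that depends on the gap alone. The dimension-free perturbation bounds of Koltchinskii and Lounici [14] and of Jirak and Wahl [12] need an effective or relative rank that is small in terms of $m$. Random matrix theory describes the inner products beyond that regime, on average [15] and individually [17]. Its sharpest tools are local laws [13], recently extended to dependent coordinates [11, 19]. These results relate the dimension to $m$, and the local ones work on regular parts of the spectrum. In the notation of Section 4, regularity includes the hypothesis that a certain point $w$ stays away from $\lambda_j$. Our main task is to prove a quantitative form of that hypothesis from the gap alone.

The closest work is that of Bloemendal, Knowles, Yau and Yin [8], who treat $C=I+(\text{bounded rank})$ for linear images of independent coordinates. They observed that near the Baik–Ben Arous–Péché transition [4], non-outlier eigenvectors have squared overlap of order $m^{-1/3}$ with the spike, when the dimension is comparable to $m$. Limit laws for this effect in additive Gaussian models appear in [5, 6]. Our theorem shows that this example is the worst case among all covariance matrices.

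The proof starts from a very large sample and deletes observations one at a time. Varying the sample size to track the index of an eigenvalue goes back to the exact separation theorem of Bai and Silverstein [2], which requires a gap in the limiting spectrum. We replace that gap by a potential function with a moving pole, in the spirit of the barrier method [7]. The pole is complex and follows a characteristic, as in [23].

## 2 Problem statement and main results

Let $x\in\mathbb R^n$ be centered, with positive definite covariance $C$. Given independent copies $x_1,\dots,x_m$, put $\tilde C=\frac1m\sum_px_px_p^\top$. The eigenvalues $\lambda_k$ of $C$ and $\tilde\lambda_k$ of $\tilde C$ are in decreasing order, with orthonormal eigenvectors $u_k$ and $\tilde u_k$. The relative gap is
$$\gamma_{ij}=\frac{|\lambda_i-\lambda_j|}{\max(\lambda_i,\lambda_j)}.$$

**Problem 1.** *Knowing only $\gamma_{ij}$, how many samples ensure that $|\langle\tilde u_i,u_j\rangle|<t$ with a prescribed probability?*

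We assume that the whitened vector $\varepsilon=C^{-1/2}x$ satisfies
$$\|\varepsilon^\top A\varepsilon-\operatorname{tr}A\|_{L^q}\le\kappa_q\|A\|_F\quad\text{for all symmetric }A\text{ and all }q\ge2. \tag{Q}$$
This holds with dimension-free constants when $\varepsilon$ has independent coordinates with uniformly bounded moments of each order [3, Lemma B.26]. It also holds for every log-concave $x$, with universal constants. Indeed, Letwin [16] proved that $\operatorname{Var}(\varepsilon^\top A\varepsilon)\le8\|A\|_F^2$, and all moments of a quadratic polynomial are equivalent under a log-concave law [10].

### 2.1 Perturbation arguments

Deleting an observation replaces the Gram matrix by a principal minor. Our first result is a deterministic inequality for this operation.

Let $K$ be a real positive semidefinite $M\times M$ matrix, with eigenvalues $b_1\ge\dots\ge b_M$ and orthonormal eigenvectors $v_l$. Let $K^{(p)}$ be $K$ without its $p$-th row and column. For $z$ with $\eta=\operatorname{Im}z>0$ and real $s$, put
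$$\theta(s)=\arg(z-s),\qquad\varphi(s)=\frac{2\eta^3}{|z-s|^4},\qquad\psi(s)=\frac{2\sin^2\theta(s)}{z-s},$$
and write $\theta_0=\arg z$. For a fixed index $i<M$, define
$$\Phi^-(z,K)=\sum_{l\ge i}\int_0^{b_l}\varphi,\qquad\psi_l^-=\big(\psi(b_l)-\psi(0)\big)\mathbf 1_{l\ge i},$$
$$\Phi^+(z,K)=\sum_{l\le i}\int_{b_l}^\infty\varphi,\qquad\psi_l^+=-\psi(b_l)\mathbf 1_{l\le i}.$$
For $z$ near the positive axis, a small $\Phi^-$ forces $b_i$ to lie to the left of $z$, and a small $\Phi^+$ forces it to lie to the right.

**Theorem 3.1.** *Let $\omega=1/[(z-K)^{-1}]_{pp}$ and $\beta=\arg\omega$. If $\beta\le\pi/2$, then for either sign*
$$\Phi^\pm(z,K^{(p)})-\Phi^\pm(z,K)\le\operatorname{Im}\Big(\omega\sum_lv_l(p)^2\psi_l^\pm\Big)+\big(4+2|\omega/z|\big)\beta^2(\beta-\theta_0).$$

The potentials cut the spectrum at an index, yet no spacing between eigenvalues appears in the bound. The first term on the right will be cancelled by moving $z$.

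### 2.2 Spectral concentration

The following theorem answers Problem 1. Throughout, $c=1/(400(1+\kappa_2^2))$.

**Theorem 4.1.** *Assume (Q). For every $\delta>0$ there is a constant $c_\delta$, depending only on $\delta$ and $(\kappa_q)$, such that for all $m,n,C,j$ and all $\gamma,t\in(0,1]$,*
$$\mathbf P\Big(|\langle\tilde u_i,u_j\rangle|\ge t\ \text{ for some }i\le cm\text{ with }\gamma_{ij}\ge\gamma\Big)\le\frac{c_\delta\,m^\delta}{\sqrt m\,\gamma\,t^3}.$$

Since $\int_0^\infty2t\min(1,A/t^3)\,dt=3A^{2/3}$, we obtain the cube-root law.

**Corollary 4.1.** *Assume (Q). For $i\le cm$ and $\lambda_i\neq\lambda_j$,*
$$\mathbf E\,\langle\tilde u_i,u_j\rangle^2\le3\,(c_\delta m^\delta)^{2/3}\,(m\gamma_{ij}^2)^{-1/3}.$$

Section 5 shows that this is sharp up to the factor $m^{2\delta/3}$, and that (Q) cannot be replaced by sub-gaussianity.

## 3 Perturbation arguments

We first derive an identity for the whole spectrum, and then split it at the index $i$.

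### 3.1 Basic observations

Let $H(\theta)=\theta-\sin\theta\cos\theta$. This function also appears in Schramm's left-passage formula [21]. We have $H'=2\sin^2\theta$ and $\frac{d}{ds}H(\theta(s))=\varphi(s)$. The derivative of $H(\theta(s))$ with respect to $z$, in a complex direction $v$, is $\operatorname{Im}(v\psi(s))$.

Moreover, $|\psi'|\le3\varphi/\eta$, and the second derivatives of $\varphi$ in $z$ are $O(\varphi/\eta^2)$. Moving $z$ by at most $\eta/2$ changes $\varphi$ by a bounded factor. Hence, for $|v|\le\eta/2$,
$$\sum_l|\psi_l^\pm|\le\frac{3\Phi^\pm}{\eta},\qquad\Phi^\pm(z+v,K)-\Phi^\pm(z,K)=\operatorname{Im}\Big(v\sum_l\psi_l^\pm\Big)+O\Big(\frac{|v|^2}{\eta^2}\Phi^\pm\Big). \tag{1}$$

Write $a_l=v_l(p)^2$ and $r_l=1/(z-b_l)$. The eigenvalues $\mu_l$ of $K^{(p)}$ are determined by
$$F(z):=\frac1\omega=\sum_la_lr_l=\frac{\prod_{l<M}(z-\mu_l)}{\prod_{l\le M}(z-b_l)}.$$
By continuity we may assume that the $b_l$ are distinct and the $a_l$ positive, so that $b_l>\mu_l>b_{l+1}$. Put
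$$\Delta_i=\sum_{l=i}^{M-1}H(\theta(\mu_l))-\sum_{l=i}^MH(\theta(b_l)).$$

**Lemma 3.1.** *For any positive weights $a_l$ with sum one, $\beta\ge\theta_0$ and*
$$\Delta_1=\operatorname{Im}\Big(\omega\sum_la_l\psi(b_l)\Big)-H(\beta).$$

*Proof.* Each $r_l$ has argument in $(-\pi,-\theta_0]$, and therefore so does $F$. By interlacing, $\sum\theta(\mu_l)-\sum\theta(b_l)$ lies in $(-\pi,0)$, so it equals $-\beta$. Since $\sin\theta(s)\cos\theta(s)=\eta\operatorname{Re}(z-s)^{-1}$,
$$\Delta_1=-\beta-\eta\operatorname{Re}(F'/F)=-\beta+\eta\operatorname{Re}\Big(\omega\sum a_lr_l^2\Big).$$
On the other hand, $\psi(b_l)=-\mathrm i\eta(|r_l|^2-r_l^2)$ and $\eta\sum a_l|r_l|^2=\sin\beta/|\omega|$. Thus
$$\operatorname{Im}\Big(\omega\sum a_l\psi(b_l)\Big)=-\sin\beta\cos\beta+\eta\operatorname{Re}\Big(\omega\sum a_lr_l^2\Big).$$
Subtracting the two formulas gives the claim. ∎

### 3.2 Splitting the spectrum

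**Lemma 3.2.** *If $\beta\le\pi/2$, then for every $i\le M$,*
$$\Delta_i\le\operatorname{Im}\Big(\omega\sum_{l\ge i}a_l\psi(b_l)\Big)-H(\theta_0)+2\beta^2(\beta-\theta_0).$$

*Proof.* Factor $F=F_+F_-$, where
$$F_+(z)=\prod_{k<i}\frac{z-\mu_k}{z-b_k}=1+\sum_{k<i}e_kr_k,\qquad F_-(z)=\sum_{l\ge i}a_l'r_l.$$
By interlacing, $e_k>0$, $a'_l>0$ and $\sum a_l'=1$. Lemma 3.1 applied to $F_-$, with $\omega'=1/F_-=\omega F_+$, gives
$$\Delta_i\le\operatorname{Im}\Big(\omega'\sum_{l\ge i}a_l'\psi(b_l)\Big)-H(\theta_0).$$

For $k<i\le l$, put $\pi_{kl}=e_ka_l'/(b_k-b_l)>0$. Comparing residues shows that $a_l=a_l'F_+(b_l)$ and $a_k=e_kF_-(b_k)=\sum_l\pi_{kl}$. Consequently
$$(\omega'a_l'-\omega a_l)\,r_l=\omega a_l'\,\frac{F_+(z)-F_+(b_l)}{z-b_l}=\omega\sum_{k<i}\pi_{kl}r_k.$$
The cost of replacing $\omega'a_l'$ by $\omega a_l$ is therefore
$$\sum_{k<i\le l}2\pi_{kl}\sin^2\theta(b_l)\;|\omega|\,|r_k|\sin\big(\beta-\theta(b_k)\big).$$

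Terms with $\theta(b_k)\ge\beta$ are non-positive. In the other terms, $\theta_0\le\theta(b_l)\le\theta(b_k)\le\beta\le\pi/2$, so $\sin^2\theta(b_l)\le\eta|r_k|\sin\beta$. These terms sum to at most
$$2(\beta-\theta_0)\sin\beta\;|\omega|\,\eta\sum_ka_k|r_k|^2\le2(\beta-\theta_0)\sin^2\beta.\qquad∎$$

*Proof of Theorem 3.1.* The increment of $\Phi^-$ is $\Delta_i+H(\theta_0)$. Apply Lemma 3.2 and note that
$$0\le\operatorname{Im}(\omega\psi(0))=2|\omega/z|\sin^2\theta_0\,\sin(\beta-\theta_0).$$
The increment of $\Phi^+$ is $\Delta_{i+1}-\Delta_1$. Apply both lemmas, together with $H(\beta)-H(\theta_0)\le2\beta^2(\beta-\theta_0)$. ∎

## 4 Spectral concentration

Sections 4.1 and 4.2 prove resolvent estimates of the type found in [11, 13, 19], in a form that needs no regularity of the spectrum. Section 4.3 combines them with Theorem 3.1 to locate a sample eigenvalue of a given index. Section 4.4 deduces the main theorem.

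We normalize $\lambda_j=1$, fix $\delta\in(0,1/10)$, and take $m$ large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-A})$ for every $A$. We write $X\prec Y$ if $|X|\le m^\epsilon Y$ w.o.p. for every $\epsilon>0$. All constants, including those in $\lesssim$, depend only on $(\kappa_q)$ and the fixed exponents.

For independent copies $\varepsilon,\varepsilon'$ and a deterministic complex matrix $A$, assumption (Q) gives
$$\varepsilon^\top A\varepsilon-\operatorname{tr}A\prec\|A\|_F,\qquad\|A\varepsilon\|\prec\|A\|_F,\qquad\varepsilon^\top A\varepsilon'\prec\|A\|_F. \tag{2}$$

Extend the sample to an i.i.d. sequence. For $M\ge m$, let $S_M=\sum_{p\le M}x_px_p^\top$ and $K_M=(x_p^\top x_q)_{p,q\le M}$. For a deterministic real matrix $B$, define
$$G_M=(z-S_M)^{-1},\quad R_M=(z-K_M)^{-1},\quad T_M=\operatorname{tr}R_M,\quad Y_M=\operatorname{tr}(B^\top S_MG_MB).$$
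Dropping the index $M$, we have
$$\sum_p\|x_p^\top GB\|^2=\frac{|\operatorname{Im}Y|}{\eta},\qquad\sum_px_p^\top GBB^\top Gx_p=-Y'. \tag{3}$$
Both $T$ and $Y$ are positive combinations of functions $1/(z-b)$. Thus $|T'|\le|\operatorname{Im}T|/\eta$ and $|T''|\le2|\operatorname{Im}T|/\eta^2$, and likewise for $Y$.

### 4.1 The influence of one observation

**Lemma 4.1.** *Suppose that $\operatorname{tr}C$, $M$, $|z|$ and $1/\eta$ are at most $m^{O(1)}$. On the event $\eta|\operatorname{Im}T|\ge m^{\delta/2}$,*
$$\max_{p,q}\Big|R_{pq}-\delta_{pq}\frac TM\Big|\prec\frac1M\sqrt{\frac{|\operatorname{Im}T|}{\eta}},\qquad\max_p\|x_p^\top GB\|^2\prec\frac{|\operatorname{Im}Y|}{M\eta}.$$
*The first estimate holds simultaneously for all such $z$.*

*Proof.* Put $g=T/M$ and $\Theta=\max_{p,q}|R_{pq}/g-\delta_{pq}|$. We first work on the additional event $\Theta\le m^{-\delta/8}$.

Let $X$ consist of the last $h=\lceil\log^2m\rceil$ observations. Let $\mathbf R$ be the corresponding $h\times h$ block of $R$, and let $G^\circ=G_{M-h}$, which is independent of $X$. The Woodbury identity gives
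$$\mathbf R^{-1}=z-zX^\top G^\circ X,\qquad X^\top G=z\mathbf RX^\top G^\circ,\qquad G-G^\circ=zG^\circ X\mathbf RX^\top G^\circ. \tag{4}$$

*The second estimate.* Let $Q=\|C^{1/2}G^\circ B\|_F^2$. Every row of $X^\top G^\circ B$ has squared norm $\prec Q$. By the Paley–Zygmund and Chernoff inequalities, w.o.p. at least $c_1h$ rows have squared norm at least $Q/2$, where $c_1>0$ depends on $\kappa_2$. Since $\mathbf R=g(I+O(h\Theta))$, every row of $X^\top GB$ has squared norm $\prec|zg|^2Q$, and at least $c_1h$ rows have squared norm at least $|zg|^2Q/4$.

At most $M/\log m$ of the $M$ numbers $\|x_p^\top GB\|^2$ exceed $\log m$ times their average. By exchangeability, the probability that $c_1h$ of these occur among the last $h$ indices is at most $2^h(\log m)^{-c_1h}$. Using (3), we conclude that
$$|zg|^2Q\prec\frac{|\operatorname{Im}Y|}{M\eta}. \tag{5}$$
This proves the second estimate for $p=M$, and hence for all $p$ by symmetry.

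*The first estimate.* Take $B=C^{1/2}$, and put $\Omega=z-z\operatorname{tr}(CG)$ and $\chi^2=\operatorname{Im}\Omega/(M\eta)$. As $\operatorname{Im}\Omega=\eta+|\operatorname{Im}Y|$, (5) gives $|zg|^2Q\prec\chi^2$. By (2) and the first and third identities in (4), the entries of $g(\mathbf R^{-1}-\Omega I)$ are
$$\prec|zg|\sqrt Q+|zg|^2Q\prec\chi+\chi^2.$$
Now $g\mathbf R^{-1}=I+o(1)$ and $\chi^2\le m^{-\delta/2}|\Omega g|$. Hence $\Omega g=1+o(1)$ and $\chi\lesssim m^{-\delta/4}$. Inverting $\mathbf R^{-1}$ and using symmetry, we find for all $p,q$ that
$$R_{pq}-\delta_{pq}\Omega^{-1}\prec\frac{\chi}{|\Omega|}=\sqrt{\frac{|\operatorname{Im}\Omega^{-1}|}{M\eta}}.$$
Averaging the diagonal gives the same bound for $g-\Omega^{-1}$. Since $M\eta|\operatorname{Im}g|\ge m^{\delta/2}$, this forces $|\operatorname{Im}\Omega^{-1}|\le2|\operatorname{Im}g|$. The first estimate follows, and with it $\Theta\prec m^{-\delta/4}$.

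*Removing the additional event.* We have shown that $\Theta\le m^{-\delta/8}$ implies $\Theta\le m^{-\delta/5}$ w.o.p. The quantity $\eta|\operatorname{Im}T|$ increases with $\eta$. Since $\|K_M\|\prec M\operatorname{tr}C$, we have $\Theta\le m^{-1}$ when $\eta$ is a large power of $m$, and $\Theta$ is Lipschitz in $z$ with constant $m^{O(1)}$. Descending along a polynomially fine vertical grid removes the additional event. A two-dimensional grid gives the simultaneous statement. ∎

### 4.2 Deleting observations along a line

For $w$ with $y=\operatorname{Im}w>0$, define
$$V=\sum_k\frac{\lambda_k}{|w-\lambda_k|^2},\qquad d_M=M-\sum_k\frac{\lambda_k^2}{|w-\lambda_k|^2},\qquad N_M=\frac{d_My^2}{|w|^2},$$
$$z_M=w\Big(M+\sum_k\frac{\lambda_k}{w-\lambda_k}\Big)=d_Mw+|w|^2V. \tag{6}$$
Thus $z_{M-1}=z_M-w$ and $\eta_M:=\operatorname{Im}z_M=d_My$.

We call $w$ *admissible* if $N_m\ge m^\delta$ and $|w|,\,1/y,\,\operatorname{tr}C\le m^D$, for a fixed $D$. Put $\sigma=m^{-\delta/4}$ and $M_0=m^{D'}$, where the integer $D'$ is large in terms of $D$. We will use
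$$\frac{|w|^2}{\eta_M^2}=\frac1{d_MN_M},\qquad\sum_{M=m}^{M_0}\frac1{d_M}\lesssim\log m,\qquad\sum_{M\ge m}\frac1{d_MN_M}\lesssim m^{-\delta}. \tag{7}$$

At $M=M_0$ the sample is essentially exact. By (2), the matrix $\hat C=S_{M_0}/M_0$ satisfies
$$\|\hat C-C\|_F+|\operatorname{tr}(\hat C-C)|\prec M_0^{-1/2}\operatorname{tr}C,$$
using Rosenthal's inequality in Hilbert space. Suppose that $f(0)=0$ and $|f'|,|f''|\le m^{O(D)}$ on $[0,\infty)$. Splitting off the linear part of $f$ and applying Weyl's inequality gives, for $i\le m$,
$$\sum_{l\ge i}f(\lambda_l(\hat C))-\sum_{l\ge i}f(\lambda_l)\prec m^{O(D)}M_0^{-1/2}. \tag{8}$$
Also, $z_{M_0}/M_0=w+O(m^{O(D)}/M_0)$.

Let $\mathcal F_M$ be generated by the unordered collection $\{x_1,\dots,x_M\}$ and by $x_{M+1},\dots,x_{M_0}$. These form a filtration as $M$ decreases. Given $\mathcal F_M$, the next observation to be deleted is uniform among the $M$ that remain. Conditional expectations are therefore averages over $p$.

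**Lemma 4.2.** *Let $w$ be admissible. W.o.p., the following hold for all $m\le M\le M_0$.*

*(a) The numbers $\omega_p=1/[R_M(z_{M-1})]_{pp}$ satisfy $|\omega_p/M-w|\lesssim\sigma y$ for all $p\le M$.*

*(b) $|\operatorname{Im}Y_M(z_M)|$ equals $(1+o(1))\,y/|w-1|^2$ for $B=u_j$, and $(1+o(1))\,yV$ for $B=I$.*

*Proof.* All estimates used at step $M$ are $\mathcal F_M$-measurable. We stop each martingale below at the first step where one of them fails.

(a) Put $f_M=T_M(z_M)-1/w$. We prove by downward induction that
$$|f_M|\le\sigma y/|w|^2. \tag{9}$$
For $B=I$ we have $zT=M+Y$, so $z_Mf_M=Y_M(z_M)-\sum_k\lambda_k/(w-\lambda_k)$. Hence (8) gives $|f_{M_0}|\le1/\eta_{M_0}$.

Assume (9) at step $M$, and write $d=d_M$ and $\eta=\eta_M$. Harnack's inequality, applied to $-\operatorname{Im}T$ and $\operatorname{Im}(1/T)$, shows that $|T|\asymp1/|w|$ and $|\operatorname{Im}T|\asymp y/|w|^2$ on the disc $|z-z_M|\le\eta/2$. On this disc, Lemma 4.1 yields
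$$MR_{pp}/T=1+O_\prec(d^{-1/2}). \tag{10}$$
The left side has average exactly one over $p$. Its logarithm is thus $O_\prec(d^{-1/2})$ and has average $O_\prec(d^{-1})$. By Cauchy's estimate, at the point $z_{M-1}$,
$$\frac{R_{pp}'}{R_{pp}}=\frac{T'}T+\xi_{M,p}+O_\prec\Big(\frac1{\eta d}\Big),\qquad\sum_p\xi_{M,p}=0,\qquad\xi_{M,p}\prec\frac1{\eta\sqrt d}.$$

Deleting $x_p$ adds $R_{pp}'/R_{pp}$ to $T$. Expanding $T_M(z_M)$ around $z_{M-1}$, we obtain
$$f_{M-1}-f_M=T'\Big(\frac1T-w\Big)+\xi_{M,M}+O_\prec\Big(\frac1{\eta d}\Big),$$
with $T$ and $T'$ evaluated at $z_{M-1}$. At that point, (9) and $|w|/\eta\le m^{-\delta}$ give
$$|T'|\le\frac{1+O(\sigma)}{d|w|^2},\qquad\Big|\frac1T-w\Big|\le(1+O(\sigma))|w|^2|f_M|+O\Big(\frac{|w|}d\Big). \tag{11}$$

Azuma's inequality gives $\sum_{L>M}\xi_{L,L}\prec1/\eta_M$. As long as (9) holds at all steps above $M$, it follows that
$$|f_M|\le O_\prec\Big(\frac1{\eta_M}\Big)+\sum_{L>M}\frac{1+O(\sigma)}{d_L}|f_L|.$$
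By (7), $\prod_{M<J<L}\big(1+(1+O(\sigma))/d_J\big)\lesssim d_L/d_M$. The discrete Gronwall inequality now gives
$$f_M\prec\frac{\log m}{\eta_M}=\frac{\log m}{N_M}\cdot\frac y{|w|^2}.$$
This closes the induction. Claim (a) follows from (9)–(11), since $|w|d^{-1/2}=yN_M^{-1/2}$.

(b) By the Sherman–Morrison formula, deleting $x_p$ changes $Y(z_{M-1})$ by $-\omega_p\,x_p^\top GBB^\top Gx_p$. With $U_M=|\operatorname{Im}Y_M(z_M)|$, we get
$$Y_{M-1}(z_{M-1})-Y_M(z_M)=-\omega_M\,x_M^\top GBB^\top Gx_M-wY'+O\Big(\frac{U_M}{d_MN_M}\Big).$$
By Lemma 4.1, this is $\prec U_M(d_MN_M)^{-1/2}$. By (3) and part (a), its conditional mean is $O(\sigma U_M/d_M)$. Applying Azuma's inequality and (7) to $\log U_M$ gives $U_M=(1+o(1))U_{M_0}$. For large $D'$, the estimates on $\hat C$ show that $U_{M_0}$ has the stated value. ∎

### 4.3 Eigenvalues stay on their side

At $M_0$, the point $z_M/M$ is essentially $w$. If $w$ is close to $\lambda_j=1$, then the $i$-th eigenvalue starts on a known side of it. We now bound the probability that it changes sides.

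**Lemma 4.3.** *Let $w$ be admissible with $|w-1|\le\gamma/4$. Write $z_m/m=E+\mathrm i\eta$, suppose that $E\ge1/20$, and let $i\le cm$. If $\lambda_i\le1-\gamma$, then*
$$\mathbf P(\tilde\lambda_i\ge E-\eta)\lesssim\frac{y^3V\log m}{\gamma}+\frac1m.$$
*If $\lambda_i\ge1+\gamma$, the same bound holds for $\mathbf P(\tilde\lambda_i\le E+\eta)$.*

*Proof.* Let $\Phi_M=\Phi^-(z_M,K_M)$ in the first case, and $\Phi_M=\Phi^+(z_M,K_M)$ in the second. Both potentials are invariant under a common rescaling of $z$ and $K$.

*Initial value.* We have $|w-s|\asymp|1-s|$ whenever $|1-s|\ge\gamma$. For $\lambda\le1-\gamma$ and $\lambda\ge1+\gamma$ respectively,
$$\int_0^\lambda\frac{ds}{(1-s)^4}\le\frac{\lambda}{\gamma(1-\lambda)^2},\qquad\int_\lambda^\infty\frac{ds}{(s-1)^4}\le\frac{\lambda}{\gamma(\lambda-1)^2}.$$
By (8) and Weyl's inequality, $\Phi_{M_0}\lesssim y^3V/\gamma+1/m$ w.o.p.

*One step.* Let $M>m$, and suppose that the conclusions of Lemma 4.2 hold at step $M$. Apply Theorem 3.1 to $K_M$ at $z=z_{M-1}$. We have $|z|\gtrsim M\asymp|\omega_p|$. The angle $\beta_p=\arg\omega_p$ is less than $\pi/2$ and is $O(y)$. Also,
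$$\beta_p-\theta_0\lesssim\frac{|\operatorname{Im}(zR_{pp})|}{|zR_{pp}|}\lesssim|\operatorname{Im}(zR_{pp})|.$$
The numbers $\operatorname{Im}(zR_{pp})$ have the same sign, and they sum to $\operatorname{Im}Y$ with $B=I$. By Lemma 4.2(b), the last term of Theorem 3.1 therefore has average $O(y^3V/M)$.

Since $\sum_pv_l(p)^2=1$, Lemma 4.2(a) gives $\frac1M\sum_p\omega_pv_l(p)^2=w+O(\sigma y)$ for every $l$. By (1), the first term of Theorem 3.1 has average
$$\operatorname{Im}\Big(w\sum_l\psi_l^\pm\Big)+O\Big(\frac{\sigma\Phi_M}{d_M}\Big).$$
By (1) again, moving the pole from $z_M$ to $z_{M-1}$ contributes $-\operatorname{Im}(w\sum_l\psi_l^\pm)+O(\Phi_M/(d_MN_M))$. The leading terms cancel, leaving
$$\mathbf E[\Phi_{M-1}\mid\mathcal F_M]\le\Big(1+O\Big(\frac\sigma{d_M}\Big)\Big)\Phi_M+O\Big(\frac{y^3V}M\Big).$$

*Final value.* Let $\mathcal G$ be the event that the initial bound and the conclusions of Lemma 4.2 hold. Iterating, and using $\Phi_M\ge0$ and (7), we find
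$$\mathbf E[\Phi_m\mathbf 1_{\mathcal G}]\lesssim y^3V(\gamma^{-1}+\log m)+1/m.$$
In the first case, $\tilde\lambda_i\ge E-\eta$ implies $\Phi_m\ge H(\pi/4)-H(\arcsin\frac14)>0$. In the second, $\tilde\lambda_i\le E+\eta$ implies $\Phi_m\ge H(\pi/4)$. Markov's inequality completes the proof. ∎

### 4.4 Concentration of eigenvector angles

*Proof of Theorem 4.1.* We prove the bound with $2\delta$ in place of $\delta$. We may assume that
$$\sqrt m\,\gamma\,t^3\ge m^{2\delta}, \tag{12}$$
and in particular that $t^2\ge m^{-1/3}$.

Put $r=\min(n,\lfloor cm\rfloor)$ and $\tau=\frac1m\sum_{k>r}\lambda_k$. Let $Z$ be the $n\times m$ matrix with entries $u_k^\top\varepsilon_p/\sqrt m$, and let $\Lambda=\operatorname{diag}(\lambda_k)$. Then $K:=K_m/m=Z^\top\Lambda Z$. Subscripts on $Z$ select rows.

**Step 1: very large and very small sample eigenvalues.** We use Oliveira's bound [20, Theorem 3.1]. It states that if an isotropic vector in $\mathbb R^r$ has fourth moment at most $\mathsf h^2$ in every unit direction, then with probability at least $1-\epsilon$ the least eigenvalue of its sample covariance is at least $1-7\mathsf h\sqrt{(r+2\log(2/\epsilon))/m}$. Here $\mathsf h^2=1+\kappa_2^2$. By the choice of $c$, w.o.p.
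$$Z_{\le r}Z_{\le r}^\top\succeq\tfrac12I,\qquad\text{and hence}\qquad\tilde\lambda_r\ge\lambda_r/2. \tag{13}$$

By (2), the matrix $K'=Z_{>r}^\top\Lambda_{>r}Z_{>r}\preceq K$ satisfies $\|K'-\tau I\|_F^2\prec m\lambda_r\tau$. If $\tau\ge m^\delta\lambda_r$, then only $o(m)$ eigenvalues of $K'$ lie below $\tau/2$, so $\tilde\lambda_r\ge\tau/2$. In every case, w.o.p.,
$$\tilde\lambda_r\ge\tfrac12\max(\lambda_r,m^{-\delta}\tau). \tag{14}$$

Let $i\le r$. Since $\tilde\lambda_i\langle\tilde u_i,u_j\rangle^2\le u_j^\top\tilde Cu_j\prec1$, we can ignore indices with $\tilde\lambda_i>m$. If $\tilde\lambda_i<m^{-3}$, then $j<r$ by (13). Write $\tilde u_i$ in the basis $(u_k)$, so that $\tilde\lambda_i=\|Z^\top\Lambda^{1/2}\tilde u_i\|^2$, and split its coordinates at $r$. By (13) and (14),
$$\tfrac12\langle\tilde u_i,u_j\rangle^2\le2\tilde\lambda_i+2\operatorname{tr}K'\prec\tilde\lambda_i+m\tau\lesssim m^{-1}.$$
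So only indices with $\tilde\lambda_i\in[m^{-3},m]$ matter. By (14), we may assume that $\lambda_r\le2m$ and $\tau\le2m^{1+\delta}$.

Let $\eta_0=m^{-5}$, and consider the grid of multiples $E$ of $\eta_0$ satisfying
$$\tfrac13\max(m^{-3},\lambda_r,m^{-\delta}\tau)\le E\le2m.$$
Each remaining $\tilde\lambda_i$ is within $\eta_0/2$ of a grid point $E$. Let $a^\top$ be the $j$-th row of $Z$. For every $\eta\ge\eta_0$,
$$\tilde\lambda_i\langle\tilde u_i,u_j\rangle^2\le2\eta\,|\operatorname{Im}\mathcal Y(E+\mathrm i\eta)|,\qquad\mathcal Y(z):=u_j^\top\tilde C(z-\tilde C)^{-1}u_j=a^\top(z-K)^{-1}a. \tag{15}$$
Note that $\mathcal Y(z)=Y_m(mz)$ with $B=u_j$.

**Step 2: very large actual eigenvalues.** Let $J=\{k:\lambda_k>2m\}\subset\{1,\dots,r\}$ and $A=I+K-Z_J^\top\Lambda_JZ_J$. Then $\|A\|\prec m^3$, so $Z_JA^{-1}Z_J^\top\succeq m^{-4}I$ w.o.p. by (13). The identity
$$(I+K)^{-1}=A^{-1}-A^{-1}Z_J^\top\big(\Lambda_J^{-1}+Z_JA^{-1}Z_J^\top\big)^{-1}Z_JA^{-1}$$
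shows that $(I+K)^{-1}$ is Lipschitz in $\Lambda_J^{-1}$, with constant $m^{O(1)}$.

Replace each $\lambda_k$ by $\min(\lambda_k,m^{D_0})$, keeping $Z$ fixed. For a large absolute constant $D_0$, this changes each $\tilde\lambda_i\le m$ by at most $m^{-20}$. By the resolvent identity, the same is true of $\mathcal Y(z)$ for $|z|\le4m$ and $\eta\ge\eta_0$. The values of $\lambda_r$ and $\tau$, and the conditions $\lambda_i\le1-\gamma$ and $\lambda_i\ge1+\gamma$, are unaffected. From now on, (6) and Lemmas 4.2 and 4.3 refer to the truncated covariance, whose trace is $m^{O(1)}$.

**Step 3: choosing $w$.** For $z$ in the upper half-plane, the equation $z_m=mz$ in (6) is the Marchenko–Pastur equation. It has a unique solution $w(z)$ in the upper half-plane, and $-1/w(z)$ is the Stieltjes transform of a probability measure [22]. Thus $N_m=m\eta y/|w|^2$ is continuous in $z=E+\mathrm i\eta$ and tends to $m$ as $\eta\to\infty$. For each grid point $E$, take the least $\eta\ge\eta_0$ with $N_m\ge m^\delta$.

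We claim that
$$|z|\le2E,\qquad|w|\le16m^\delta E,\qquad\text{and}\quad|w|\le14E\ \text{ if }\operatorname{Re}w\ge0. \tag{16}$$
Put $\rho=|z|/|w|$. If $\operatorname{Re}w\ge0$, then (6) gives $d_m\le m\rho$ and $|w|V\le m\rho$. Using $\lambda_k^2\le|w-\lambda_k|^2+2|w|\lambda_k$ for $k\le r$, we have
$$m-d_m\le r+(2|w|+\lambda_r)V.$$
Since $r\le m/2$ and $\lambda_r\le3|z|$, this yields $\frac12\le3\rho+3\rho^2$, so $\rho\ge1/7$.

If $\operatorname{Re}w<0$, then $|w-\lambda_k|\ge\max(|w|,\lambda_k)$, and (6) gives $\rho\ge\frac12-\tau/|w|$. In both cases, $|w|\le8m^\delta|z|$.

Finally, $\eta\le y$ because $d_m\le m$. So either $\eta=\eta_0$, or $\eta^2\le\eta y=m^{\delta-1}|w|^2=o(|z|^2)$. This proves (16). In particular, every chosen $w$ is admissible.

**Step 4: heavy grid points.** Call a grid point $E$ *heavy* if
$$\frac{\eta y}{E\,|w-1|^2}\ge\frac{t^2}6.$$
This is a deterministic property. By (15), Lemma 4.2(b) and a union bound over the grid, w.o.p. every $i\le r$ with $|\langle\tilde u_i,u_j\rangle|\ge t$ has its truncated sample eigenvalue within $\eta_0$ of a heavy point.

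If $\eta=\eta_0$, then $N_m\ge1$ gives $|w|\le m^{-4}$, and $E$ is not heavy. A heavy point therefore has $\eta y=m^{\delta-1}|w|^2$. By (16) and (12),
$$|w-1|^2\le\frac{6m^\delta|w|^2}{mEt^2}\le96\,m^{-2\delta}\gamma^2|w|.$$
Hence $|w-1|\le\gamma/4$. It follows from (16) that $E\ge1/20$, and from (6) that $V\le2mE$. Since $y\le|w-1|$,
$$y^3V\lesssim\Big(\frac{m^\delta}{mEt^2}\Big)^{3/2}mE\lesssim\frac{m^{3\delta/2}}{\sqrt m\,t^3}.$$

If there is no heavy point, we are done. Otherwise, note that $\gamma_{ij}\ge\gamma$ implies $\lambda_i\le1-\gamma$ or $\lambda_i\ge1+\gamma$. Apply Lemma 4.3 to the smallest heavy point and the first index $i\le r$ of the former kind. Apply it again to the largest heavy point and the last index $i\le r$ of the latter kind. Because the sample eigenvalues are ordered, these two events cover all indices. Their total probability is $O(m^{2\delta}/(\sqrt m\,\gamma\,t^3))$. ∎

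## 5 Principal component estimation

Theorem 4.1 can be read as a guarantee on the order of the principal components. Fix $j$. With probability at least $1-\epsilon$, every one of the first $cm$ sample components that has correlation at least $t$ with $u_j$ has an index $i$ satisfying
$$\gamma_{ij}\le\frac{c_\delta\,m^{\delta}}{\epsilon\,t^3\sqrt m}.$$
In high dimension, $u_j$ may be invisible in the sample. But if it is visible in a leading component, that component has the correct rank, up to a relative eigenvalue resolution of $m^{-1/2+\delta}$. We now examine the limits of this guarantee.

### 5.1 The exponent is optimal

**Theorem 5.1.** *Let $n=n(m)\le m$ tend to infinity. There are $c'>0$ and numbers $\ell=1+(1+o(1))\sqrt{n/m}$ such that, for Normal data with $C=\operatorname{diag}(\ell,1,\dots,1)$ and all large $m$,*
$$\mathbf P\Big(\langle\tilde u_2,u_1\rangle^2\ge c'(m\gamma_{21}^2)^{-1/3}\Big)\ge c'.$$

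As $n$ varies, this covers every order of magnitude $m^{-1/2}\ll\gamma\lesssim1$. The phenomenon is the one observed in [5, 8]. We derive the precise statement from a theorem of Bloemendal and Virág.

*Proof.* Put $\rho=(n^{-1/2}+m^{-1/2})^{-2/3}\asymp n^{1/3}$ and $\ell(s)=1+\sqrt{n/m}\,(1+s/\rho)$. Use the same whitened data for all $s$, and set
$$\xi_k(s)=\frac{\rho^2}{\sqrt{nm}}\Big(m\tilde\lambda_k-(\sqrt n+\sqrt m)^2\Big).$$
By [9, Theorem 1.1], the variables $-\xi_k(s)$ converge jointly in law, for finitely many $k$ and $s$, to the ordered eigenvalues of the stochastic Airy operator with boundary condition $f'(0)=-sf(0)$.

The operators for $s=0$ and $s=1$ have no common eigenvalue. Indeed, their quadratic forms differ by $f(0)^2$, so corresponding eigenfunctions $f,g$ would satisfy $f(0)g(0)=0$. One of them would then have zero Cauchy data, which is impossible.

The Gram matrix is affine and increasing in $s$. Thus each $\xi_k$ is increasing, and $\xi_1+\xi_2$ is convex. It follows that there are constants $a,A>0$ such that, with probability at least $1/2$, the following hold for all $s\in[0,1]$:
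$$\xi_2(1)-\xi_2(0)\ge a,\qquad0\le\xi_2'(s)\le(\xi_1+\xi_2)(2)-(\xi_1+\xi_2)(1)\le A,\qquad\tilde\lambda_2\le5.$$
On this event, $\xi_2'\ge a/2$ on a set of measure at least $a/(2A)$. By Fubini's theorem, some deterministic $s$ has $\xi_2'(s)\ge a/2$ and $\tilde\lambda_2\le5$ with probability at least $a/(4A)$.

First-order perturbation theory gives $\xi_2'=\rho\tilde\lambda_2\langle\tilde u_2,u_1\rangle^2/\ell$. Since $m\gamma_{21}^2\asymp n$, the claim follows. ∎

### 5.2 The influence of the distribution

Light tails in every direction do not suffice.

**Theorem 5.2.** *For all large $m$ there is a bounded random vector $x$, whose whitened version has sub-gaussian norm at most an absolute constant, such that $\gamma_{21}\ge1/2$ and*
$$\mathbf P\big(\langle\tilde u_2,u_1\rangle^2\ge1/3\big)\ge1/3.$$

*Proof.* Let $s_0,\dots,s_N$ be independent random signs. Independently, let $\varrho^2=3m$ with probability $1/m$, and $\varrho^2=m$ otherwise. Take
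$$x=\big(s_0,\ \varrho s_1/\sqrt N,\ \dots,\ \varrho s_N/\sqrt N\big).$$
For large $N$ we have $\lambda_1=1$ and $\lambda_2=(m+2)/N$. The whitened vector is uniformly sub-gaussian, because $\varrho^2\le3\,\mathbf E\varrho^2$.

With probability at least $1/e$, exactly one observation $p$ has $\varrho^2=3m$. On this event, as $N\to\infty$, the matrix $K_m/m$ converges to $I+vv^\top+2e_pe_p^\top$. Here $v$ is the unit vector of first coordinates, with entries $\pm m^{-1/2}$.

The second eigenvalue of the limit is $2+o(1)$, with eigenvector $v_2=v+o(1)$. Therefore $\langle\tilde u_2,u_1\rangle^2=\langle v_2,v\rangle^2/\tilde\lambda_2=\frac12+o(1)$, once $N$ is large enough in terms of $m$. ∎

## 6 Conclusions

When quadratic forms concentrate, the relative gap between two eigenvalues is enough to control the leakage between the corresponding sample and actual eigenvectors. The worst-case squared inner product has order $(m\gamma^2)^{-1/3}$, up to a factor $m^{o(1)}$, and a single critical spike attains it.

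Two questions remain open. The first is whether the factor $m^\delta$ can be removed for Normal data, where we also expect a much lighter tail than $t^{-3}$. The second is how many moments in (Q) are needed for the exponent $1/3$ to persist.
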